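\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[The limits of Pad\'e-type approximations]{The limits of Pad\'e-type
approximations and Pad\'e poles for the resolvent of fractional powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a self-adjoint operator $\cL\ge c>0$, Aceto and Novati approximate
$(I+h\cL^\alpha)^{-1}$ by a Pad\'e-type form of degree $k$, with an error of
order $k^{-4\alpha}(\ln k)^{2\alpha}$, and use its poles in a rational Krylov
method. For fixed $0<\alpha<1$, $h$ and $c$, we determine how far both methods
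can go. With these poles, the best numerator and the best center give an error
on $[c,+\infty)$ asymptotic to an explicit multiple of Bernstein's constant
times $(k^2\ln k)^{-2\alpha}$. Within a factor $2$, this is the worst-case
Krylov error. On bounded intervals we find the exact order of that error for
every fixed center. Finally, when the poles are free and $2k-d$ Taylor
conditions at a positive point are kept, we find the exact order of the best
error on $[c,+\infty)$ among real $(k,k)$ forms, uniformly for $0\le d\le k$.
It runs from the order of Aceto and Novati to
$k^{-2\alpha}e^{-\pi\sqrt{2\alpha k}}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $\cL$ on a Hilbert space, having an
orthonormal basis of eigenvectors and spectrum
$\sigma(\cL)\subseteq[c,+\infty)$, $c>0$. Each step of an implicit integrator
for the fractional diffusion generated by $\cL$ requires the action of
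$f(\cL)$, where
\[
f(\lambda)=\frac1{1+h\lambda^\alpha}
=\frac{\lambda^{-\alpha}}{\lambda^{-\alpha}+h},\qquad 0<\alpha<1,\quad h>0 .
\]
Building on \cite{AN0}, Aceto and Novati \cite{AN} replace $\lambda^{-\alpha}$
by its $(k-1,k)$ Pad\'e approximant $\cR_k$ at a center $\tau>0$, and obtain
$\cS_k=\cR_k/(\cR_k+h)$. They select a center
\begin{equation}\label{tauk}
\tau_k\sim c\Big(\frac{k}{\alpha\ln k}\Big)^2
\end{equation}
and estimate the error by a multiple of $k^{-4\alpha}(\ln k)^{2\alpha}$. If
$\sigma(\cL)\subseteq[c,\lambda_N]$, another center leads to the estimate
$\exp(-4k\kappa^{-1/4})$, where $\kappa=\lambda_N/c$.

The poles of $\cS_k$ also define a rational Krylov method, which performs very
well in the experiments of \cite{ABDN,AN}. The error bound given for it in
\cite{AN} is inherited from $\cS_k$, and the authors warn that it may be
conservative, because the Krylov method adapts to the vector and to the
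eigenvalues and is not tied to a $(k-1,k)$ form. To our knowledge its true rate
has not been determined. General upper bounds for prescribed poles can be found
in \cite{BR,DHS,MR}. Those based on the size of a Blaschke product cannot settle
the question: the poles lie on the branch cut and come from a Gauss rule, so the
error integral has cancellations.

The first aim of this paper is to find the worst-case rate. We prove that on
$[c,+\infty)$ the smallest error over all centers and all numerators of degree
at most $k$ is asymptotic to
\[
\frac{\beta}{hc^\alpha}\Big(\frac{\pi^2\alpha}{4k^2\ln k}\Big)^{2\alpha},
\]
where $\beta$ is Bernstein's constant for $|x|^{2\alpha}$. It is attained by
the center $c\,(k/(\pi\alpha))^2$, which does not involve $h$. Thus the Krylov
method gains a factor of order $(\ln k)^{4\alpha}$ and no more. The exponent
$4\alpha$ cannot be increased even for the Dirichlet Laplacian on a given
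bounded domain. A logarithmic gain of similar origin is known for Newman-type
interpolation of $|x|$ at Chebyshev nodes \cite{BP}. On $[c,\lambda_N]$ we show
that the error has the exact order $k^{-1/2}e^{-k\Gamma(\tau)}$, with $\Gamma$
given by a saddle point. At the best center $\Gamma$ exceeds the Pad\'e
exponent for every $\kappa>1$, and it behaves like
$\pi^{-1}\kappa^{-1/4}\ln\kappa$ for large $\kappa$.

The second aim is to measure what the Pad\'e property itself costs.
Unconstrained best approximation has order $e^{-2\pi\sqrt{\alpha k}}$, by
Stahl's theorem \cite{St} and a M\"obius transformation, whereas $\cS_k$ spends
all its $2k$ parameters on Taylor conditions at one point. We prove that if $d$
of these conditions are released, $0\le d\le k$, the best error among real
$(k,k)$ forms has the exact order
\[
\Big(\frac{(1+\sqrt d)(\sqrt d+\ln k)}{k^2}\Big)^{2\alpha}
e^{-\pi\sqrt{2\alpha d}} .
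\]
For $d=0$ this is a lower bound matching \cite{AN}. For $d=k$ it is the best
order for Pad\'e-type approximants with an arbitrary real denominator, in the
sense of Brezinski \cite{Bre}.

Section~\ref{sec2} locates the poles and reduces the Krylov method to a scalar
problem. That problem is solved in Section~\ref{sec3} for unbounded operators
and in Section~\ref{sec4} for bounded ones. Section~\ref{sec5} deals with free
poles.

\section{The poles and the Krylov space}\label{sec2}

The parameters $\alpha,h,c$ are fixed and $k$ is large. We denote by $C$
positive constants that do not depend on $k$ or, unless stated otherwise, on
$\tau$. We write $a\asymp b$ if $1/C\le a/b\le C$, and $a\sim b$ if $a/b\to1$
as $k\to\infty$. We shall use the representation \cite{Ka}
\begin{equation}\label{stj}
f(\lambda)=\int_0^\infty\frac{\rho(t)\,dt}{\lambda+t},\qquad
\rho(t)=\frac{\sin(\alpha\pi)}{\pi}\,
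\frac{ht^\alpha}{1+2ht^\alpha\cos(\alpha\pi)+h^2t^{2\alpha}} ,
\end{equation}
in which $\rho(t)\asymp\min\{t^\alpha,t^{-\alpha}\}$.

Let $\omega(t)=\pi^{-1}\sin(\alpha\pi)(1-t)^{-\alpha}(1+t)^{\alpha-1}$, and let
$P_k$ be the orthonormal polynomials for this Jacobi weight. The form $\cR_k$
arises from the $k$-point Gauss rule applied to
\[
\lambda^{-\alpha}=\tau^{-\alpha}(1+u)\int_{-1}^1\frac{\omega(t)\,dt}{1-ut},
\qquad u=\frac{\tau-\lambda}{\tau+\lambda},
\]
see \cite[Section 2]{AN}. The remainder formula of the Gauss rule gives
\begin{equation}\label{rem}
\lambda^{-\alpha}-\cR_k(\lambda)=\frac{\tau^{-\alpha}(1+u)}{P_k(1/u)^2}
\int_{-1}^1\frac{P_k(t)^2\omega(t)}{1-ut}\,dt .
\end{equation}
In particular $\cR_k(\lambda)\le\lambda^{-\alpha}$ for $\lambda>0$. Write the
zeros of $P_k$ as $\cos2\theta_j$, with $0<\theta_1<\dots<\theta_k<\pi/2$. Then
$\cR_k(\lambda)=\sum_j\gamma_j/(\lambda+\eta_j)$, where $\gamma_j>0$ and
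$\eta_j=\tau\tan^2\theta_j$. By \cite[Theorems 8.9.1 and 8.1.2]{Sz}, uniformly
in $j$,
\begin{equation}\label{sz}
\theta_j=\frac{j\pi}{2k}+\cO\Big(\frac1k\Big),\qquad
\frac1{Ck}\le\theta_j\le\frac\pi2-\frac1{Ck}.
\end{equation}
From now on we set
\[
K=\frac4\pi\,k\ln k .
\]

\begin{proposition}\label{poles}
The form $\cS_k$ has $k$ simple poles $-\bar\eta_j$, where
$\bar\eta_j=\tau\tan^2\bar\theta_j$ increases with $j$ and
\begin{equation}\label{ang}
\bar\theta_j=\frac{j\pi}{2k}+\cO\Big(\frac1k\Big).
\end{equation}
Moreover $\bar\eta_k\le C(k^2\tau+1)$ and
\[
2\sum_j\bar\eta_j^{1/2}=K\sqrt\tau+\cO(k\sqrt\tau+1),\qquad
2\sum_j\bar\eta_j^{-1/2}=\frac{K+\cO(k)}{\sqrt\tau}.
\]
\end{proposition}

\begin{proof}
The function $\cR_k(-t)$ increases from $-\infty$ to $+\infty$ on each
$(\eta_j,\eta_{j+1})$, and from $-\infty$ to $0$ on $(\eta_k,+\infty)$. So it
takes the value $-h$ once in each of these $k$ intervals, and \eqref{ang}
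follows from \eqref{sz}. If $\bar\eta_k\ge2\eta_k$, then
\[
h=\sum_j\frac{\gamma_j}{\bar\eta_k-\eta_j}\le3\cR_k(\bar\eta_k)
\le3\bar\eta_k^{-\alpha}.
\]
Hence $\bar\eta_k\le\max\{2\eta_k,(3/h)^{1/\alpha}\}\le C(k^2\tau+1)$. Finally,
$\cot\theta=1/\theta+\cO(1)$ on $(0,\pi/2)$. By \eqref{sz} and the interlacing,
both $\sum_j\cot\bar\theta_j$ and $\sum_{j<k}\tan\bar\theta_j$ therefore equal
$K/2+\cO(k)$.
\end{proof}

Let $\Pi_k$ be the set of polynomials of degree at most $k$, and define
\[
\cQ_k=\Big\{\frac{p(\lambda)}{\prod_j(\lambda+\bar\eta_j)}:p\in\Pi_k\Big\},
\qquad
D_k(\tau;\Sigma)=\inf_{r\in\cQ_k}\,\sup_{\Sigma}|f-r| .
\]
The rational Krylov space built on all the poles of $\cS_k$ is
$\mathcal W=\{r(\cL)v:r\in\cQ_k\}$, so that $k$ counts the inversions. If $\cL$
is a symmetric matrix and the columns of $V$ form an orthonormal basis of
$\mathcal W$, the Krylov approximation to $f(\cL)v$ is $Vf(V^T\cL V)V^Tv$. For an
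interval $\Sigma\subseteq[c,+\infty)$, let $G_k(\tau;\Sigma)$ be the supremum of
its Euclidean error over all unit vectors and all symmetric matrices, of any
size, with spectrum in $\Sigma$. A standard duality argument links the two
quantities.

\begin{proposition}\label{dual}
We have
\[
\sup_{\|v\|=1}\operatorname{dist}(f(\cL)v,\mathcal W)=D_k(\tau;\sigma(\cL)),
\qquad D_k(\tau;\Sigma)\le G_k(\tau;\Sigma)\le2D_k(\tau;\Sigma).
\]
\end{proposition}

\begin{proof}
The upper bounds are the spectral theorem and the quasi-optimality of the
Krylov approximation \cite[Corollary 3.4]{Gu}. Since $\cQ_k$ has finite
dimension, compactness shows that the value of $D_k$ on a set is the supremum of
its values on finite subsets. For a finite set $\{\lambda_i\}$ of eigenvalues,
the Hahn--Banach theorem gives numbers $a_i$ with $\sum|a_i|=1$ and
$\sum a_i(f-r)(\lambda_i)=D_k(\tau;\{\lambda_i\})$ for all $r\in\cQ_k$. Let $v$
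have components $|a_i|^{1/2}$ along the corresponding eigenvectors. By the
Cauchy--Schwarz inequality, $\|(f-r)(\cL)v\|\ge D_k(\tau;\{\lambda_i\})$. For the
lower bound on $G_k$, apply this to diagonal matrices.
\end{proof}

\section{Error analysis}\label{sec3}

Here we write $D_k(\tau)=D_k(\tau;[c,+\infty))$ and
\[
\tau_k^*=c\Big(\frac{k}{\pi\alpha}\Big)^2,\qquad
\beta=\inf_g\,\sup_{x\in\mathbb R}\big||x|^{2\alpha}-g(x)\big| ,
\]
where $g$ ranges over the entire functions of exponential type at most $1$. By a
theorem of Bernstein (see \cite{Lu}), $0<\beta<\infty$, and $\beta$ is the limit
of $n^{2\alpha}$ times the distance from $|x|^{2\alpha}$ to $\Pi_n$ on $[-1,1]$.
For $\alpha=1/2$ it equals $0.2801\ldots$

Scaling $\lambda$ replaces $(c,h,\tau)$ by $(1,hc^\alpha,\tau/c)$. So \emph{in
the propositions and proofs of this section we take $c=1$}. We put
\[
y_j=(1+\bar\eta_j)^{1/2},\qquad \nu=2\sum_jy_j,\qquad
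B(y)=\prod_j\frac{y-y_j}{y+y_j}.
\]
By Proposition~\ref{poles},
\begin{equation}\label{nu}
\nu=K\sqrt\tau+\cO(k\sqrt\tau+k),\qquad y_k\le C(k\sqrt\tau+1).
\end{equation}
The singularity of $f$ at infinity will be studied by rescaling, as in
Bernstein's theory. The next fact supplies the compactness.

\begin{proposition}\label{comp}
Let $g(x)=p(x^2)/\prod_{j=1}^m(1+a_j^2x^2)$, where $p\in\Pi_m$, $0<a_j\le a$ and
$2\sum a_j\le1$. If $|g(x)|\le M(1+x^2)$ on $\mathbb R$, then
\[
|g(x)|\le M(1+|x|)^2\exp\frac{|x|}{1-a|x|},\qquad x\in\mathbb C,\quad |x|<1/a .
\]
Hence a sequence of such functions with $M$ fixed and $a\to0$ has a subsequence
that converges locally uniformly to an entire function of exponential type at
most $1$.
\end{proposition}

\begin{proof}
The function $g(x)(x+i)^{-2}\prod_j(1+ia_jx)/(1-ia_jx)$ is analytic and bounded
in the upper half-plane, so its modulus there is at most $M$. Now use the
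evenness of $g$, the inequality $(1+t)/(1-t)\le\exp(2t/(1-t))$ for $0\le t<1$,
and Montel's theorem.
\end{proof}

\begin{proposition}\label{top}
Let $\tau=\tau(k)>0$ be arbitrary, and let $\bar\nu=\bar\nu(k)\ge\nu$ satisfy
$y_k/\bar\nu\to0$. Then $\liminf h\bar\nu^{2\alpha}D_k(\tau)\ge\beta$.
\end{proposition}

\begin{proof}
Put $\lambda=1+\bar\nu^2/x^2$. Then $\cQ_k$ becomes the space of
Proposition~\ref{comp} with $a_j=y_j/\bar\nu$. The function
$h\bar\nu^{2\alpha}f$ lies between $0$ and $|x|^{2\alpha}$ and tends pointwise
to $|x|^{2\alpha}$. Suppose that $h\bar\nu^{2\alpha}|f-r_k|\le M$ on
$[1,+\infty)$ along a subsequence, with $r_k\in\cQ_k$. Then a further
subsequence of $h\bar\nu^{2\alpha}r_k$ tends to an entire function $g$ of type at
most $1$ with $||x|^{2\alpha}-g(x)|\le M$. Thus $M\ge\beta$.
\end{proof}

This bound favors large centers. The singularity at the origin rules out those
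beyond $\tau_k^*$.

\begin{proposition}\label{bottom}
For $0<\varepsilon<1$ there is $C_\varepsilon$ such that, for large $k$ and all
$\tau\ge(1+\varepsilon)^2\tau_k^*$,
\[
D_k(\tau)\ge C_\varepsilon^{-1}k^{-4\alpha(1+\varepsilon/2)/(1+\varepsilon)} .
\]
\end{proposition}

\begin{proof}
Let $\delta=\varepsilon/10$, $Y=3/\delta$ and $S=4\alpha\ln k/(1+\varepsilon)$.
By Proposition~\ref{poles}, $2\sum1/y_j\le S+C$, and at most $CY$ of the $y_j$
lie in $[1,Y]$. Define
\[
\Psi(y)=\frac{e^{-\delta Sy}}{(1+y)^2}
\prod_{y_j>Y}\frac{y_j-y}{y_j+y}\prod_{y_j\le Y}\Big(\frac{y_j-y}{y_j+y}\Big)^2,
\qquad
\ell(\varphi)=\frac1\pi\int_{\mathbb R}\varphi(1+\xi^2)\Psi(i\xi)\,d\xi .
\]
Since $|\Psi(i\xi)|=1/(1+\xi^2)$, we have
$|\ell(\varphi)|\le\sup_{[1,+\infty)}|\varphi|$. Cauchy's theorem in the right
half-plane gives $\ell(1)=0$, and Poisson's formula gives
$\ell((\lambda+t)^{-1})=\Psi(y)/y$ with $y=\sqrt{1+t}$. Hence $\ell$ vanishes on
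$\cQ_k$, and by \eqref{stj}
\[
D_k(\tau)\ge\ell(f)=2\int_1^\infty\Psi(y)\rho(y^2-1)\,dy .
\]
The part $y\ge Y$ is $\cO(e^{-3S})$, and the integrand is nonnegative on
$[1,Y]$. For $1+\delta\le y\le1+2\delta$ and $y_j>Y$ we have
\[
\ln\frac{y_j+y}{y_j-y}\le\frac{2y}{(1-\delta^2)y_j}\le\frac{2(1+3\delta)}{y_j}.
\]
The product of the squared factors has a bounded number of zeros, all in
$[1,Y]$. By compactness its integral over $[1+\delta,1+2\delta]$ is bounded
below. This interval therefore contributes at least
$C_\varepsilon^{-1}e^{-(1+5\delta)S}$, which dominates $e^{-3S}$.
\end{proof}

We turn to upper bounds, starting with the size of $B$ on the branch cut.

\begin{proposition}\label{bl}
For $y\ge1$ and $z=\min\{y/\sqrt\tau,\sqrt\tau/y\}$,
\[
-\ln|B(y)|\ge kz\,\max\Big\{\frac4\pi\ln\frac{k}{1+kz}-C,\ \frac1C\Big\}.
\]
\end{proposition}

\begin{proof}
We have $-\ln|B(y)|\ge2\sum_j\min\{y/y_j,y_j/y\}$. Let $t_j=\tan\bar\theta_j$ if
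$y\le\sqrt\tau$, and $t_j=\cot\bar\theta_j$ otherwise. Suppose $t_j\ge z$. In
the first case $1\le y_j/y\le1+t_j/z$, and in the second
$z/t_j\le y_j/y\le\sqrt2$. In both cases the $j$th minimum is at least
$z/(t_j+z)$. Since $1/(\tan\theta+z)\ge1/(\theta+z)-1$, comparison with a
harmonic sum through \eqref{ang} gives
\[
\sum_{t_j\ge z}\frac1{t_j+z}\ge\frac{2k}\pi\ln\frac k{1+kz}-Ck .
\]
The terms with $1\le t_j\le2$ show that this sum is also at least $k/C$.
\end{proof}

\begin{proposition}\label{upper}
If $1\le\tau=\tau(k)\le\tau_k^*$, then
$\limsup h\nu^{2\alpha}D_k(\tau)\le\beta$.
\end{proposition}

\begin{proof}
By \eqref{nu}, $\nu\sim K\sqrt\tau\le Ck^2\ln k$ and $y_k/\nu\to0$. We first
interpolate at Chebyshev--Markov nodes, a classical device (see, e.g.,
\cite{RM}), and then correct the interpolant.

\emph{Interpolation.} With $y^2=1-\lambda$, the function
$T(\lambda)=\frac12(B(y)+1/B(y))$ is even in $y$ and belongs to $\cQ_k$. In the
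variable $x$ given by $\lambda=1+\nu^2/x^2$,
\[
T=\cos\Phi(x),\qquad \Phi(x)=2\sum_j\arctan(y_jx/\nu),
\]
and $\Phi(x)\to x$ locally uniformly in $\mathbb C$. Set
\[
e_k(\lambda)=-T(\lambda)\int_0^\infty\frac{\lambda-1}{\lambda+t}\,
\frac{\rho(t)\,dt}{(1+t)T(-t)} .
\]
Then $f-e_k\in\cQ_k$ by \eqref{stj}, because
$1+(\lambda-1)T(\lambda)/((1+t)T(-t))$ vanishes at $\lambda=-t$. The
substitution $\sqrt{1+t}=y=\nu/w$ gives
\[
h\nu^{2\alpha}e_k=-\cos\Phi(x)\int_0^\infty\frac{w^2\varphi_k(w)}{w^2+x^2}\,dw,
\qquad \varphi_k(w)=\frac{2h\nu^{2\alpha}\rho(t)}{wT(-t)},
\]
with $\varphi_k=0$ for $w>\nu$. Since $B(\nu/w)\to e^{-w}$, we have pointwise
\[
\varphi_k(w)\to\varphi(w)=\frac{2\sin(\alpha\pi)}\pi\,\frac{w^{2\alpha-1}}{\cosh w}.
\]
To prove convergence in $L^1$ we use $|1/T(-t)|\le2|B(y)|$, $|dw|/w=dy/y$ and
Proposition~\ref{bl} on three ranges.

For $y>\sqrt{k\tau}$ we get $|B(y)|\le e^{-w/3}$. So
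$|\varphi_k(w)|\le Cw^{2\alpha-1}e^{-w/3}$, and dominated convergence applies.

For $\sqrt{\tau/k}\le y\le\sqrt{k\tau}$ we get $|B(y)|\le e^{-\sqrt k/C}$, so
the integral of $|\varphi_k|$ over this range tends to $0$.

For $1\le y<\sqrt{\tau/k}$ we have $\pi\alpha y\le kz\le\sqrt k$, because
$\tau\le\tau_k^*$. The function $s\mapsto s(\frac4\pi\ln\frac k{1+s}-C)$ has
derivative at least $\frac12\ln k$ on $[0,\sqrt k]$, and its value at $\pi\alpha$
is $4\alpha\ln k+\cO(1)$. Thus $|B(y)|\le Ck^{-4\alpha-\alpha(y-1)}$. As
$\rho(y^2-1)\le C(y-1)^\alpha$, this range contributes at most
\[
C\nu^{2\alpha}k^{-4\alpha}(\ln k)^{-1-\alpha}\le C(\ln k)^{\alpha-1}\to0 .
\]

It follows that $h\nu^{2\alpha}e_k$ converges to
\[
e(x)=-\cos x\int_0^\infty\frac{w^2\varphi(w)}{w^2+x^2}\,dw .
\]
The convergence is uniform on $\mathbb R$, since the last integral tends to $0$
as $|x|\to\infty$. By Proposition~\ref{comp}, applied to
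$h\nu^{2\alpha}(f-e_k)$, the function $|x|^{2\alpha}-e(x)$ extends to an entire
function of type at most $1$.

\emph{Correction.} Given $\varepsilon>0$, choose an entire $g$ of type at most
$1$ such that $e^*(x)=|x|^{2\alpha}-g(x)$ satisfies
$|e^*|\le\beta+\varepsilon$ on $\mathbb R$. We may take $g$ real and even. Then
$H=e-e^*$ is entire of type at most $1$ and bounded on $\mathbb R$. For small
$\delta>0$ the function
\[
H_\delta(x)=H((1-2\delta)x)\Big(\frac{\sin\delta x}{\delta x}\Big)^2
\]
satisfies $|e-H_\delta|\le\beta+3\varepsilon$ on $\mathbb R$. For large $|x|$
this holds because $e(x)\to0$, and on compact sets because $H_\delta\to H$. Now
$H_\delta$ is even, square integrable and of type at most $1$. By the sampling
theorem at the points $\pm x_l$, $x_l=(l-\frac12)\pi$, it is a uniform limit of
finite combinations of the functions $\cos x/(x^2-x_l^2)$. Each of these is in
turn the uniform limit on $\mathbb R$ of
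\[
\frac{\cos\Phi(x)}{x^2-\Phi^{-1}(x_l)^2}\in\cQ_k ,
\]
since the convergence is locally uniform and all these functions are
$\cO(x^{-2})$. Subtracting a finite combination of them from
$h\nu^{2\alpha}e_k$, we obtain
$\limsup h\nu^{2\alpha}D_k(\tau)\le\beta+4\varepsilon$.
\end{proof}

We can now state the main result of the section.

\begin{theorem}\label{th1}
For every sequence of centers with $c\le\tau\le\tau_k^*$,
\begin{equation}\label{main1}
D_k(\tau)\sim\frac\beta h\Big(\frac{\pi}{4\sqrt\tau\,k\ln k}\Big)^{2\alpha}.
\end{equation}
Moreover
\begin{equation}\label{main2}
\inf_{\tau>0}D_k(\tau)\sim D_k(\tau_k^*)\sim
\frac{\beta}{hc^\alpha}\Big(\frac{\pi^2\alpha}{4k^2\ln k}\Big)^{2\alpha}.
\end{equation}
The worst-case Krylov error $G_k(\tau;[c,+\infty))$ lies between $D_k(\tau)$ and
$2D_k(\tau)$.
\end{theorem}

\begin{proof}
Propositions~\ref{top} (with $\bar\nu=\nu$) and \ref{upper} give \eqref{main1}.
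Fix $0<\varepsilon<1$. For centers $\tau\le(1+\varepsilon)^2\tau_k^*$,
\eqref{nu} allows us to apply Proposition~\ref{top} with
$\bar\nu=(1+2\varepsilon)K\sqrt{\tau_k^*}$. This gives
$D_k(\tau)\ge((1+2\varepsilon)^{-2\alpha}-o(1))D_k(\tau_k^*)$, uniformly because
the sequence of centers is arbitrary. For larger centers,
$D_k(\tau)/D_k(\tau_k^*)\to\infty$ uniformly by Proposition~\ref{bottom}.
Letting $\varepsilon\to0$ proves \eqref{main2}. The last statement is
Proposition~\ref{dual}.
\end{proof}

\begin{remark}
For the center \eqref{tauk} of \cite{AN} we obtain
\[
D_k(\tau_k)\sim\frac{\beta}{hc^\alpha}\Big(\frac{\pi\alpha}{4k^2}\Big)^{2\alpha}.
\]
So passing from $\cS_k$ to the Krylov method gains a factor of order
$(\ln k)^{2\alpha}$, and moving the center to $\tau_k^*$ gains another.
\end{remark}

The supremum over all matrices might seem too pessimistic, since the method can
exploit gaps in a given spectrum. For Laplacians this does not change the power
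of $k$.

\begin{theorem}\label{th2}
Let the eigenvalues $c=\mu_1\le\mu_2\le\dots$ of $\cL$ tend to infinity and
satisfy $\sup_j(\sqrt{\mu_{j+1}}-\sqrt{\mu_j})<\infty$. Then, with constants
depending on $\cL$, for large $k$ and all $\tau>0$,
\[
\sup_{\|v\|=1}\operatorname{dist}(f(\cL)v,\mathcal W)\ge C^{-1}(k\ln k)^{-4\alpha}.
\]
The left side has the exact order $k^{-4\alpha}$ for $\tau=\tau_k$, and
$(k^2\ln k)^{-2\alpha}$ for $\tau=\tau_k^*$.
\end{theorem}

\begin{proof}
The left side equals $D=D_k(\tau;\sigma(\cL))$. Choose $\gamma$ so that every
interval $[\xi,\xi+\gamma]$, $\xi\ge0$, contains some $\sqrt{\mu_j}$. Let
$\|\cdot\|$ be the supremum norm on $[0,+\infty)$. For
$r=p/\prod_{j=1}^m(\lambda+b_j^2)$ with $p\in\Pi_m$ and $b_j>0$, the rational
Bernstein inequality \cite{BE} reads
\begin{equation}\label{bern}
\Big|\frac d{d\xi}r(\xi^2)\Big|\le\|r\|\sum_{j=1}^m\frac{2b_j}{b_j^2+\xi^2}.
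\end{equation}

First let $r\in\cQ_k$ satisfy $|f-r|\le\varepsilon\le1$ on $\sigma(\cL)$, and put
$s=2\sum\bar\eta_j^{-1/2}$. If $\gamma s\le1/2$, then \eqref{bern} gives
$\|r\|\le2+\|r\|/2$, that is, $\|r\|\le4$. For two fixed eigenvalues $\mu<\mu'$
it follows that
$0<f(\mu)-f(\mu')\le2\varepsilon+4s(\sqrt{\mu'}-\sqrt\mu)$. So $s$ and $D$
cannot both be small. Hence there is $C_0$ such that $D\ge1/C_0$ whenever
$\sqrt\tau\ge C_0K$. In view of this and of Theorem~\ref{th1}, it suffices to
prove that for all $\tau$
\begin{equation}\label{fix}
D\ge C^{-1}(k^2+K\sqrt\tau)^{-2\alpha}.
\end{equation}

Let $m=k+1$, $J=60\gamma m$ and
$\bar\nu=4(2mJ+\sum\bar\eta_j^{1/2})\le C(k^2+K\sqrt\tau)$. If \eqref{fix}
fails, there are $k\to\infty$, centers $\tau$ and $r\in\cQ_k$ with
$\sup_j|f-r|(\mu_j)=o(\bar\nu^{-2\alpha})$. Define
\[
r_1(\lambda)=\frac{\lambda\,r(\lambda)}{\lambda+\bar\nu^2/16},\qquad
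r_2(\lambda)=\Big(\frac\lambda{\lambda+J^2}\Big)^{2m}r_1(\lambda).
\]
Then $|r_2(\mu_j)|\le C\bar\nu^{-2\alpha}$ for all $j$. Write $r_1=p/q$, where
$q$ is monic with $m$ negative zeros. For $0<\lambda\le J^2$, Chebyshev's growth
bound gives $|p(\lambda)|\le6^m\max_{[J^2,2J^2]}|p|$. Also
$q(2J^2)\le(2J^2/\lambda)^mq(\lambda)$, and $|r_1|\le4^m\|r_2\|$ on
$[J^2,2J^2]$. Together these yield
\[
|r_2(\lambda)|\le(48\lambda/J^2)^m\|r_2\| ,
\]
which is at most $\|r_2\|/2$ for $\sqrt\lambda\le J/10$. For $\xi\ge J/10$,
\eqref{bern} bounds the derivative of $r_2(\xi^2)$ by
$3m\|r_2\|/\xi\le\|r_2\|/(2\gamma)$. Therefore
$\|r_2\|\le C\bar\nu^{-2\alpha}+\|r_2\|/2$, and $\bar\nu^{2\alpha}\|r_2\|$ is
bounded.

In the variable $x=\bar\nu/\sqrt\lambda$, Proposition~\ref{comp} applies to
$h\bar\nu^{2\alpha}r_2$ with $a=1/4$. So a subsequence converges locally
uniformly to an even analytic function in $|x|<4$. The points
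$\bar\nu/\sqrt{\mu_j}$ become dense in $[0,1]$, and
$(1+J^2x^2/\bar\nu^2)^{-2m}\to1$. The limit thus equals
$|x|^{2\alpha}/(1+x^2/16)$ on $[-1,1]$, which is not analytic at $0$. This
contradiction proves \eqref{fix}.
\end{proof}

\begin{remark}
The hypothesis holds for the Dirichlet Laplacian on any bounded domain. Indeed,
for a fixed test function $\chi\ne0$ we have
$\|(\Delta+\xi^2)(\chi e^{i\xi x_1})\|\le C(1+\xi)$, so some eigenvalue lies
within $C(1+\xi)$ of $\xi^2$.
\end{remark}

\section{The case of bounded operators}\label{sec4}

Let $\Sigma=[c,\lambda_N]$ be fixed, $\kappa=\lambda_N/c>1$ and
$\tau_\circ=\sqrt{c\lambda_N}$. In this section the constants may depend on
$\Sigma$ and on a compact subset of $(0,+\infty)$ containing $\tau$. The function
$Y(\lambda)=\sqrt{(c-\lambda)/(\lambda_N-\lambda)}$ maps
$\overline{\mathbb C}\setminus\Sigma$ onto the right half-plane. We introduce
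the Green function with pole at $-t$ and its mean over the limit distribution of
the poles:
\[
g(\lambda,-t)=\ln\Big|\frac{Y(-t)+Y(\lambda)}{Y(-t)-Y(\lambda)}\Big|,\qquad
U(\lambda)=\frac2\pi\int_0^{\pi/2}g(\lambda,-\tau\tan^2\theta)\,d\theta .
\]
For $\tau\ge\tau_\circ$ we define
\begin{equation}\label{Gam}
\Gamma(\tau)=\max_{0\le\lambda\le c}\Big\{
2\ln\frac{\sqrt\tau+\sqrt\lambda}{\sqrt\tau-\sqrt\lambda}+U(\lambda)\Big\},
\end{equation}
and for $\tau<\tau_\circ$ we put $\Gamma(\tau)=\Gamma(c\lambda_N/\tau)$. At
$\lambda=c$ the expression in braces is the exponent of $\cS_k$. At $\lambda=0$
it is the exponent of the Blaschke product at the tip of the cut. We shall see
that the maximum is strictly larger than both.

We work in the variable $u=(\tau-\lambda)/(\tau+\lambda)$. The half-plane
$\operatorname{Re}\lambda>0$ becomes the unit disk, the point
$-\tau\tan^2\theta$ becomes $1/\cos2\theta$, and $\Sigma$ becomes an interval
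$I=[a',a]\subset(-1,1)$. The condition $\tau\ge\tau_\circ$ means $|a'|\le a$.

\begin{proposition}\label{saddle}
Let $\tau\ge\tau_\circ$. There is a function $W$, analytic and without zeros in
$a<|u|<1$, such that
\begin{equation}\label{W}
|W(u)|=\Big|\frac{u}{1+\sqrt{1-u^2}}\Big|^2e^{-U}.
\end{equation}
The maximum in \eqref{Gam} is attained only at one point, whose image $u_*$ lies
in $(a,1)$. For some $b>0$ and all real $\phi$,
\begin{equation}\label{lap}
e^{\Gamma(\tau)}W(u_*e^{i\phi})=1-b\phi^2+\cO(|\phi|^3),\qquad
e^{\Gamma(\tau)}|W(u_*e^{i\phi})|\le e^{-(\sin\phi)^2/C}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\varpi_\theta$ be the harmonic measure of $\overline{\mathbb C}\setminus I$
at $1/\cos2\theta$, and let $\varpi$ be its mean over $\theta$. Up to an additive
constant, the Green function with this pole is
$\int_I\ln|u-x|\,d\varpi_\theta(x)-\ln|1-u\cos2\theta|$. The mean of
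$\ln|1-u\cos2\theta|$ is $\ln|(1+\sqrt{1-u^2})/2|$. Hence \eqref{W} holds for a
positive multiple $W$ of
\begin{equation}\label{lau}
\frac{1-\sqrt{1-u^2}}{u}\,\exp\Big(\sum_{n\ge1}\frac{m_n}{n\,u^n}\Big),\qquad
m_n=\int_Ix^n\,d\varpi(x).
\end{equation}

We claim that $m_n\ge0$. This is clear for even $n$. For odd $n$, let $H$ be the
harmonic extension of $x^n$ from $I$ to $\overline{\mathbb C}$. Since
$H\ge(a')^n$, we have $H(x)\ge x^n$ on the whole of $[-a,a]$. So
$H(u)+H(-u)\ge0$ on $[-a,a]$, and everywhere by the maximum principle. The claim
follows because $m_n$ is the mean of $H(1/\cos2\theta)$.

Both factors in \eqref{lau} thus have nonnegative Laurent coefficients, and the
first begins with $u/2+u^3/8$. This gives
$|W(re^{i\phi})|\le W(r)e^{-(\sin\phi)^2/C}$ for $a<r<1$. It also shows that
$\ln W(r)$ has a positive second derivative with respect to $\ln r$. On $[a,1]$
the function $-\ln W$ is the expression maximized in \eqref{Gam}. Its maximum is
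not at $u=1$, where $W'\to+\infty$ by \eqref{lau}. Nor is it at $u=a$, because
$U(\lambda)\ge2Y(\lambda)\ge\sqrt{c-\lambda}/C$ and $U(c)=0$, while the other
term is smooth at $\lambda=c$. So the maximum point is unique and interior, and
$W'(u_*)=0$. This proves \eqref{lap}. Uniqueness makes $u_*$ and $b$ continuous
in $\tau$, so the constants are locally uniform.
\end{proof}

\begin{theorem}\label{th3}
For large $k$, uniformly for $\tau$ in compact subsets of $(0,+\infty)$,
\[
G_k(\tau;[c,\lambda_N])\asymp D_k(\tau;[c,\lambda_N])\asymp
k^{-1/2}e^{-k\Gamma(\tau)} .
\]
The function $\Gamma$ is largest exactly at $\tau_\circ=\sqrt{c\lambda_N}$. For
every $\kappa>1$,
\[
\Gamma(\tau_\circ)>2\ln\frac{\kappa^{1/4}+1}{\kappa^{1/4}-1},
\]
and $\Gamma(\tau_\circ)=\pi^{-1}\kappa^{-1/4}(\ln\kappa+\cO(1))$ as
$\kappa\to\infty$.
\end{theorem}

\begin{proof}
For $|u|<1$ the integral in \eqref{rem} has real part at least $1/2$, and it is
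locally bounded. Also $|P_k(z)|\asymp|z+\sqrt{z^2-1}|^k$ away from $[-1,1]$, by
\cite[Theorem 12.1.2]{Sz}. Finally
\[
f-\cS_k=\frac{h(\lambda^{-\alpha}-\cR_k)}{(\lambda^{-\alpha}+h)(\cR_k+h)},
\]
where the two factors of the denominator are locally bounded and have real part
at least $h$. Therefore, locally uniformly in $|u|<1$,
\begin{equation}\label{pe}
|f-\cS_k|\asymp\Big|\frac u{1+\sqrt{1-u^2}}\Big|^{2k}.
\end{equation}
Below we use only \eqref{pe}, \eqref{ang} and the analyticity of $f$ in the disk.
These properties are invariant under $u\mapsto-u$, and this reflection acts on
$I$ like the change $\tau\mapsto c\lambda_N/\tau$. So we may assume
$\tau\ge\tau_\circ$.

Now let $B=\prod_j(Y-Y(-\bar\eta_j))/(Y+Y(-\bar\eta_j))$ and
$T=\frac12(B+1/B)$. Then $T\in\cQ_k$, $|T|\le1$ on $I$, and $|B|<1$ off $I$. By
\eqref{ang}, $-k^{-1}\ln|B|$ is a Riemann sum for $U$, and the integrand is
smooth when $a<|u|<1$. Thus $\ln|B|=-kU+\cO(1)$ there. By \eqref{W} and
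\eqref{pe},
\[
(f-\cS_k)B=A_kW^k,\qquad |A_k|\asymp1,
\]
locally uniformly in this annulus, with $A_k$ analytic. All the integrals below
are taken over $|u|=u_*$.

\emph{Upper bound.} As a function of $x$, the quotient $(1-T(x)/T(u))/(u-x)$
belongs to $\cQ_k$. By Cauchy's formula for $f-\cS_k$, there is $r\in\cQ_k$ with
\[
(f-r)(x)=\frac{T(x)}{2\pi i}\oint\frac{(f-\cS_k)(u)}{T(u)(u-x)}\,du,
\qquad x\in I .
\]
On the circle $B\to0$, so $|1/T|\le4|B|$. Hence
$D_k\le C\oint|W|^k|du|\le Ck^{-1/2}e^{-k\Gamma}$ by \eqref{lap}.

\emph{Lower bound.} Let $\psi$ be a Blaschke product of degree three for
$\overline{\mathbb C}\setminus I$, with zeros $\infty,\infty,-u_*$. For any
$r\in\cQ_k$, the function $(r-\cS_k)B\psi$ is analytic off $I$ and is
$\cO(u^{-2})$, so its integral vanishes. Shrinking the contour onto $I$, we find
\[
\Big|\oint A_kW^k\psi\,du\Big|=\Big|\oint(f-r)B\psi\,du\Big|\le4\max_I|f-r| .
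\]
Since $\psi(-u_*)=0$, the left half of the circle contributes
$\cO(k^{-1}e^{-k\Gamma})$ to the first integral, by \eqref{lap}. On the right
half, Cauchy's estimates give $uA_k\psi=u_*A_k(u_*)\psi(u_*)+\cO(|\phi|)$. The
error term again contributes $\cO(k^{-1}e^{-k\Gamma})$. By \eqref{lap} and
dominated convergence,
\[
\int_{-\pi/2}^{\pi/2}W(u_*e^{i\phi})^k\,d\phi\sim\sqrt{\frac\pi{bk}}\,e^{-k\Gamma}.
\]
Hence $D_k\ge C^{-1}k^{-1/2}e^{-k\Gamma}$. Proposition~\ref{dual} gives the
statement on $G_k$.

\emph{The exponent.} For $0<\lambda<c$ both terms in \eqref{Gam} decrease
strictly with $\tau$, because $Y(-t)$ increases with $t$. So $\tau_\circ$ is the
only best center. The strict inequality holds because the maximum is not at
$\lambda=c$. Now let $\tau=\tau_\circ$ and $\varepsilon=\kappa^{-1/4}\to0$. As
$U$ decreases on $[0,c]$, we have $\Gamma=U(0)+\cO(\varepsilon)$, where
\[
U(0)=\frac4\pi\int_0^\infty
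\artanh\Big(\varepsilon\sqrt{\frac{1+\varepsilon^2t^2}{\varepsilon^2+t^2}}\Big)
\frac{dt}{1+t^2}.
\]
The $\artanh$ term is $\cO(1+\ln(\varepsilon/t))$ for $t\le\varepsilon$. It is
$\varepsilon/t+\cO(\varepsilon^3/t^3)$ for $\varepsilon\le t\le1$, and
$\cO(\varepsilon)$ for $t\ge1$. Thus
$U(0)=\frac4\pi\varepsilon\ln(1/\varepsilon)+\cO(\varepsilon)$, with absolute
constants.
\end{proof}

\begin{remark}
The centers proposed in \cite[Section 4]{AN} tend to $\tau_\circ$, so they give
the optimal geometric rate $e^{-\Gamma(\tau_\circ)}$. For large $\kappa$ the
Krylov exponent is about $\ln\kappa/(4\pi)$ times that of $\cS_k$. It remains far
below the order $1/\ln\kappa$ achieved by Zolotarev-type poles \cite{BR,DHS,MR}.
\end{remark}

\section{The case of free poles}\label{sec5}

A larger improvement on $[c,+\infty)$ requires different poles. For
$0\le d\le k$, let $E_{k,d}$ be the infimum of $\sup_{[c,+\infty)}|f-r|$ over all
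$\tau>0$ and all real rational functions $r$ of type $(k,k)$ such that
\[
f(\lambda)-r(\lambda)=\cO\big((\lambda-\tau)^{n}\big)
\quad\text{as }\lambda\to\tau,\qquad n=2k-d .
\]
We again take $c=1$ in the propositions and proofs, and the constants do not
depend on $d$. We set
\[
M_1=1+\sqrt d,\qquad M_2=\sqrt d+\ln k,\qquad
\varepsilon_{k,d}=\Big(\frac{M_1M_2}{k^2}\Big)^{2\alpha}e^{-\pi\sqrt{2\alpha d}} .
\]
With positive nodes $x_1,\dots,x_{2m}$, not necessarily distinct, we associate
\[
\Omega(\lambda)=\prod_j(\lambda-x_j),\qquad
b(\lambda)=\prod_j\frac{\sqrt\lambda-\sqrt{x_j}}{\sqrt\lambda+\sqrt{x_j}} .
\]
We recall from \cite[Eqs.~(2.3), (2.4)]{BBL} that the $(m-1,m)$ Hermite
interpolant $R$ of $\lambda^{-\alpha}$ at these nodes exists and has simple
negative poles with positive residues. For $\lambda>0$ it satisfies
\begin{equation}\label{chr}
\lambda^{-\alpha}-R(\lambda)=\Omega(\lambda)\min_{q\in\Pi_m}
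\frac{\sin(\alpha\pi)}{\pi q(\lambda)^2}
\int_0^\infty\frac{q(-t)^2}{\Omega(-t)}\,\frac{t^{-\alpha}dt}{\lambda+t}.
\end{equation}
The upper bound in the next statement, with its proof, is also from \cite{BBL}.

\begin{proposition}\label{int}
For $\lambda>0$ we have
$\lambda^{-\alpha}-R(\lambda)=\lambda^{-\alpha}b(\lambda)\Theta(\lambda)$, where
$\sin(\alpha\pi)\le\Theta(\lambda)\le4/(1+b(\lambda))^2$.
\end{proposition}

\begin{proof}
Let $\varphi(z)=q(z^2)/\prod_j(z+\sqrt{x_j})$, which is bounded and analytic in
$\operatorname{Re}z>0$. With $z=\sqrt\lambda$, formula \eqref{chr} becomes
\[
\lambda^{-\alpha}\Theta(\lambda)=\min_q\frac{\sin(\alpha\pi)}{\pi\varphi(z)^2}
\int_{\mathbb R}\frac{|\varphi(iy)|^2|y|^{1-2\alpha}}{z^2+y^2}\,dy .
\]
The choice $\varphi(z)=(1+b(z^2))/2$ is admissible and has $|\varphi(iy)|\le1$.
It gives the upper bound. Since $|1-2\alpha|<1$, the function
$\varphi(z)^2z^{1-2\alpha}$ is the Poisson integral of its boundary values. The
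triangle inequality then gives the lower bound.
\end{proof}

The next proof adapts Newman's averaging argument \cite{Ne} to a node of high
multiplicity.

\begin{proposition}\label{area}
If the nodes are a point $\tau>0$, repeated $n$ times, and $d+2$ further positive
points, then $\sup_{\lambda\ge1}\lambda^{-\alpha}|b(\lambda)|\ge\varepsilon_{k,d}/C$.
\end{proposition}

\begin{proof}
Call the supremum $e^{-L}$, and put $s=\ln\lambda$, $t=\ln\tau$. Each node $x$
contributes $g(s-\ln x)$ to $-\ln|b|$, where $g(s)=2\artanh e^{-|s|/2}$. We have
$g>0$, $\int_{\mathbb R}g=\pi^2$, and $g(s)\le4e^{-|s|/2}$ for $|s|\ge1$. Hence
\begin{equation}\label{ar}
\int_0^\infty\big(L-\alpha s-ng(s-t)\big)_+\,ds\le\pi^2(d+2).
\end{equation}
Let $A_1=2\ln(8k/M_1)$ and $A_2=2\ln(8k/(\alpha M_2))$. Both exceed $\ln k$. For
$x\ge0$,
\[
ng(A_1+x)\le M_1e^{-x/2},\qquad ng(A_2+x)\le\alpha\ln k+M_1e^{-x/2}.
\]
Put $L'=L-\alpha(A_1+A_2)$ and $\Delta=(t-A_2)_+$. Given $s'\ge0$, let $s=s'$ if
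$s'<\Delta$, and $s=s'+A_1+A_2$ otherwise. In the first case
$t-s=A_2+\Delta-s'$, and in the second $s-t\ge A_1+s'-\Delta$. In both cases the
integrand of \eqref{ar} at $s$ is at least
$(L'-\alpha s')_+-M_1e^{-|s'-\Delta|/2}$. Integration in $s'$ gives
\[
\frac{(L')_+^2}{2\alpha}\le\pi^2(d+2)+4M_1 .
\]
So $L'\le\pi\sqrt{2\alpha d}+C$, which is the assertion.
\end{proof}

For the construction we need a lemma of Ganelius \cite{Ga} (see also \cite{JH}):
for every $d$ there are $a_1,\dots,a_d\in(0,1)$ with
\begin{equation}\label{gan}
\max_{0\le x\le1}x^{2\alpha}\prod_{j=1}^d\Big|\frac{x-a_j}{x+a_j}\Big|
\le Ce^{-\pi\sqrt{2\alpha d}} .
\end{equation}

\begin{theorem}\label{th4}
For large $k$, uniformly in $0\le d\le k$,
\[
E_{k,d}\asymp\Big(\frac{(1+\sqrt d)(\sqrt d+\ln k)}{k^2}\Big)^{2\alpha}
e^{-\pi\sqrt{2\alpha d}} .
\]
This order is attained by a $(k-1,k)$ form with simple negative poles.
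\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\sqrt\tau=k/(5M_2)$ and
$\sqrt\Lambda=k\sqrt\tau/(5M_1)$. Take as nodes $\tau$, repeated $n\ge k$ times,
and the $d$ points $\Lambda/a_j^2$. The node $\tau$ alone gives
\[
|b(\lambda)|\le\exp\big(-2k\min\{\sqrt{\lambda/\tau},\sqrt{\tau/\lambda}\}\big).
\]
On $[1,\tau]$ this is at most $e^{-10M_2}\le\varepsilon_{k,d}$. Put
$x=\sqrt{\Lambda/\lambda}$. On $[\tau,\Lambda]$ we have $x\ge1$ and
\[
\lambda^{-\alpha}|b|\le\Lambda^{-\alpha}x^{2\alpha}e^{-10M_1x}
\le\Lambda^{-\alpha}e^{-10M_1}.
\]
On $[\Lambda,+\infty)$ we apply \eqref{gan}. Altogether
$\lambda^{-\alpha}|b|\le\varepsilon:=C\varepsilon_{k,d}$ on $[1,+\infty)$.

Let $\lambda_0=(2\varepsilon)^{-1/\alpha}$, so that
$\lambda_0\ge\Lambda/C>\tau$, and move every node larger than $\lambda_0$ to
$\lambda_0$. On $[1,\lambda_0]$ this does not increase $|b|$, so
$|b|\le\varepsilon\lambda^\alpha\le1/2$ there. Beyond $\lambda_0$ we now have
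$0\le b\le1$ and $\lambda^{-\alpha}\le2\varepsilon$. By Proposition~\ref{int},
the interpolant at the new nodes satisfies
$|\lambda^{-\alpha}-R|\le16\varepsilon$ on $[1,+\infty)$. Since $R>0$, the form
$r=R/(R+h)$ has error at most $16\varepsilon/h$. It has the required contact at
$\tau$, and its poles are simple and negative as in Proposition~\ref{poles}.

\emph{Lower bound.} Let $r$ be admissible, with center $\tau$ and error $E$. We
may assume $E\le(1-f(1))/2$. Then $\tilde R=hr/(1-r)$ has type $(k,k)$, agrees
with $\lambda^{-\alpha}$ to order $n$ at $\tau$, and satisfies
$|\lambda^{-\alpha}-\tilde R|\le CE$ on $[1,+\infty)$.

Consider the nodes $\tau$, repeated $n$ times, and
$1\le x_1\le\dots\le x_{d+2}\le+\infty$. The points $x_j$ cut $[1,+\infty]$ into
$d+3$ intervals, whose lengths in the variable $1/\lambda$ range over a simplex.
Let $F_i$ be the maximum of $\lambda^{-\alpha}|b|$ on the $i$th interval. It is
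continuous on the simplex and vanishes when that interval degenerates, while
$\max_jF_j>0$. The closed sets $\{F_i=\max_jF_j\}$ therefore satisfy the
hypothesis of the Knaster--Kuratowski--Mazurkiewicz lemma, and have a common
point. For these nodes no interval degenerates, and all the $F_i$ have the same
value $F$. By Proposition~\ref{area}, $F\ge\varepsilon_{k,d}/C$.

Let $R$ be the $(k,k+1)$ interpolant at these $2k+2$ nodes. Suppose that
$|\lambda^{-\alpha}-\tilde R|<F\sin(\alpha\pi)$ on $[1,+\infty)$. By
Proposition~\ref{int}, $\tilde R-R$ has the sign of $b$ at the $d+3$ maximum
points. So $(\tilde R-R)/(\lambda-\tau)^n$ changes sign at least $d+2$ times. But
this function has no poles on $[1,+\infty)$, and its numerator has degree at most
$2k+1-n=d+1$. This contradiction shows that $CE\ge F\sin(\alpha\pi)$.
\end{proof}

\section{Concluding remarks}

The order $k^{-4\alpha}(\ln k)^{2\alpha}$ of \cite{AN} is optimal among real
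$(k,k)$ forms satisfying $2k$ Taylor conditions at a positive point. This class
includes the two variants suggested at the end of that paper. Keeping the poles
and freeing the numerator gains a factor of order $(\ln k)^{4\alpha}$, provided
that the center is moved to $c\,(k/(\pi\alpha))^2$. To gain a fixed positive
power of $k$, it is necessary and sufficient to release a number of Taylor
conditions of order $(\ln k)^2$. Releasing half of them gives
$k^{-2\alpha}e^{-\pi\sqrt{2\alpha k}}$.

The analysis has the following limits.
\begin{enumerate}
\item The results are asymptotic in $k$, with $h$ fixed. Some neglected terms are
smaller only by a logarithm, and we have not tested the center $\tau_k^*$
numerically for moderate $k$.
\item The Krylov lower bounds concern the worst vector, which may depend on $k$
and $\tau$. They do not exclude faster convergence for a smooth vector.
\item The constant in the Krylov error on $[c,+\infty)$ is determined only within
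a factor $2$. For a fixed operator and the best center, Theorem~\ref{th2} leaves
a gap of $(\ln k)^{2\alpha}$ between the lower and upper bounds.
\end{enumerate}

\end{document}
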